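# Sharp worst-case generalisation bounds with polynomially many training data for neural hybrid Newton solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network trained on the residual of an implicit scheme can supply starting values for Newton's method. For the midpoint discretisation of the Allen–Cahn equation, Jin, Maierhofer, Schratz and Xiang bounded the worst error of such a network over a ball of $H^\alpha(\mathbb T^d)$ in terms of its largest training residual. For accuracy $\epsilon$, their argument uses $\exp(C\epsilon^{-d/(\alpha-2)}\log(1/\epsilon))$ training functions. We show that $\epsilon^{-d/\alpha-o(1)}$ functions suffice for tanh networks. For $N$ independent samples from one fixed distribution, the worst error is, with high probability, at most of order $\mathrm{loss}^{1/2-d/(4\alpha)}+N^{-\alpha/d}$, up to arbitrarily small changes in the exponents. Here the loss is the mean-square residual minimised in training. The bound holds for all time steps $\tau<2$, uniformly in the interface width, and both exponents are optimal. We also find the optimal exponents for the largest training residual, and the optimal amount of data for networks that are only Lipschitz.

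## 1. Introduction

Fully implicit methods allow large time steps for stiff problems such as the Allen–Cahn equation
$$
\partial_tu=\varepsilon_{AC}^2\Delta u-u^3+u,\qquad x\in\mathbb T^d=[-\pi,\pi]^d. \tag{1.1}
$$
Each step requires a nonlinear solve, whose cost depends on the starting value. Jin, Maierhofer, Schratz and Xiang [1] obtain this value from a convolutional neural network (CNN) with tanh activation, trained without labels on the residual of the scheme. The inputs that the solver will meet are not known in advance, so the natural quantity to control is the largest error $\mathcal E_G^\infty$ over a whole class of inputs.

For a Sobolev ball, their main theorem [1, Theorem 3.4] gives training data for which
$$
\mathcal E_G^\infty\le \tilde C_1\mathcal E_T^\infty+\tilde C_2\epsilon, \tag{1.2}
$$
where $\mathcal E_T^\infty$ is the largest training residual. It assumes a small time step and unique solvability of the scheme. The data form an $\epsilon$-net in $H^2$, which leads to $\log N\lesssim\epsilon^{-d/(\alpha-2)}\log(1/\epsilon)$. The authors observe that much smaller data sets work in practice and that their loss does not directly control $\mathcal E_T^\infty$. They leave a high-probability version open.

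Exponentially many data are unavoidable for general Lipschitz operators [2]. Algebraic rates in a mean-square sense are known for targets that Fourier neural operators approximate efficiently [2, 3]. The closest worst-case results concern holomorphic operators. Herrmann, Schwab and Zech [4] construct surrogates whose error decays with their size at a rate up to $s-1$, where $s=\alpha/d$ for a Sobolev ball in $L^2$. Adcock, Dexter and Moraga [5] obtain algebraic rates for specially constructed tanh networks, and for some of the minimisers among fully trainable ones. The survey [6] asks for rates beyond $N^{-1/2}$ with fully trainable networks. Stable sampling results for a fixed tanh architecture on a finite-dimensional domain appear in [7], with a sample count proportional to the number of parameters.

We use a property that is stronger than holomorphy in the maximum norm: tanh networks have absolutely summable Taylor kernels. This gives the worst-case rate $N^{-\alpha/d+o(1)}$ for **every** network that has a small loss and obeys a bound on these kernels. We prove matching lower bounds using tanh CNNs. The training error enters through a Hölder power, and we show that this is necessary: a linear estimate such as (1.2) requires exponentially many data even for these networks. We also prove the optimal form of (1.2) under its original Lipschitz hypothesis.

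Several tools come from earlier work. Our kernel norm is a version of the gain bounds for Volterra series in [8], and the separation of Taylor orders by varying the input amplitude goes back at least to [9]. Compressed sensing was applied to Volterra kernels in [10] and to classes with summable coefficients in [11]. We combine these ideas with a wavelet decomposition of the input and a Calderón–Zygmund stopping argument.

Section 2 describes the solver. Section 3 states and proves the theorems, and Section 4 discusses their scope. The auxiliary results are proved in two appendices.

## 2. The neural hybrid solver

All functions are real-valued and periodic, and $\mathbb T^d$ carries normalised Lebesgue measure. We write $\|\cdot\|$ for the $L^2$ norm and $X=C(\mathbb T^d)$. Fix $d\ge1$ and $\alpha\ge2$ with $\alpha>d/2$, and put
$$
s=\frac{\alpha}{d}>\frac12,\qquad K=\{u:\ \|u\|_{H^\alpha}\le1,\ \|u\|_\infty\le1\},
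$$
where $\|u\|_{H^\alpha}^2=\sum_{\mathbf k}\max(1,|\mathbf k|)^{2\alpha}|\hat u_{\mathbf k}|^2$. This convex, symmetric set is the input class of [1].

### 2.1. The implicit step

For $0<\tau<2$, the residual of the implicit midpoint rule for (1.1) is
$$
\mathcal R(v;u)=u-v+\tau(\varepsilon_{AC}^2\Delta w-w^3+w),\qquad w=\tfrac12(u+v).
$$
We set $\|\mathcal R(v;u)\|=\infty$ unless $w\in H^2\cap L^\infty$. By Lemma 3.6 below, $\mathcal R(v;u)=0$ has exactly one solution $v=\Phi_\tau(u)$ for each $u\in K$. The hybrid solver starts Newton's method at a network output $G(u)\approx\Phi_\tau(u)$. We use the constants
$$
a=1-\frac\tau2,\qquad \lambda_\tau=\frac{2+\tau}{2-\tau},\qquad \rho_\tau=\frac{a^2}{16}.
$$

### 2.2. Network architecture

A *tanh network* has one input channel $Y^{(0)}=u$, layers
$$
Y_i^{(\ell)}=\tanh\Big(\sum_jW^{(\ell)}_{ij}Y_j^{(\ell-1)}+\beta_i^{(\ell)}\Big),\qquad \ell=1,\dots,L,
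$$
and one output channel $G(u)=Y^{(L)}$. The last activation may be omitted. The biases are real numbers and the weights are bounded linear operators on $X$. It is a *tanh CNN* if each weight is a finite stencil $Wv=\sum_{\mathbf j}c_{\mathbf j}v(\cdot+h\mathbf j)$. In that case $\|W\|_{X\to X}\le\sum|c_{\mathbf j}|$ for every mesh size $h$.

The constants in (1.2) depend on the Lipschitz constant of the network. Ours depend on the following norm. For a $k$-linear map $A:X^k\to X$, let
$$
[A]=\sup\Big\|\sum_{i_1,\dots,i_k}\big|A(v^1_{i_1},\dots,v^k_{i_k})\big|\Big\|_\infty,
$$
where the supremum is over finite families with $\|\sum_i|v_i^l|\|_\infty\le1$ for each $l$. This dominates the operator norm. For $k=0$ it is the maximum norm.

For $0<\rho\le1$, let $\mathcal V_\rho$ consist of the maps that have expansions
$$
G(z+v)=\sum_{k\ge0}A_k^z(v,\dots,v)\qquad(z\in K,\ v\in X,\ \|v\|_\infty\le\rho)
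$$
with symmetric $k$-linear $A_k^z$ and
$$
\|G\|_\rho:=\sup_{z\in K}\sum_{k\ge0}\rho^k[A^z_k]<\infty.
$$

**Lemma 2.1.** *Let $G$ be a tanh network of depth $L$. Suppose that $B\ge1$ and $\sum_j\|W_{ij}^{(\ell)}\|_{X\to X}\le B$ for all $i,\ell$. Then*
$$
\|G\|_\rho\le B+|\beta^{(L)}|+1\qquad\text{for }\rho=\tfrac14(2B)^{-L}.
$$

Thus every tanh network lies in some $\mathcal V_\rho$. For given $B$ and $L$, the bound does not involve the number of channels, the stencil size or the mesh.

### 2.3. Loss function and error measures

Given $u_1,\dots,u_N\in K$, the loss, the maximum training error and the maximum generalisation error are
$$
\bar{\mathcal E}_T=\frac1N\sum_{j=1}^N\|\mathcal R(G(u_j);u_j)\|^2,\qquad
\mathcal E_T^\infty=\max_j\|\mathcal R(G(u_j);u_j)\|,
$$
$$
\mathcal E_G^\infty=\sup_{u\in K}\|G(u)-\Phi_\tau(u)\|.
$$

## 3. Theoretical results

We treat Lipschitz networks first and tanh networks second. We then show that the rates are optimal. The proofs follow in Section 3.4.

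### 3.1. Generalisation error of Lipschitz networks

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there are training data with $\log N\le C(\alpha,d)\,\epsilon^{-d/\alpha}$ such that*
$$
\mathcal E_G^\infty\le\frac{2}{2-\tau}\,\mathcal E_T^\infty+(\Lambda+\lambda_\tau)\epsilon
$$
*for all $\tau\in(0,2)$, all $\varepsilon_{AC}>0$ and all $G:K\to L^2$ that are $\Lambda$-Lipschitz in $L^2$.*

*Conversely, suppose that some training data give $\mathcal E_G^\infty\le C_1\mathcal E_T^\infty+\epsilon$ for all $(\lambda_\tau+1)$-Lipschitz maps. If $\epsilon$ is small enough, then $\log N\ge c(\alpha,d)\,\epsilon^{-d/\alpha}$.*

This removes the solvability assumption, the logarithm and the loss of two derivatives from (1.2). The range of time steps cannot be enlarged. At $\tau=2$, the scheme maps a constant $c$ to $2c^{1/3}-c$, which is not Lipschitz. For $\tau>2$, it has three constant solutions at $u=0$.

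### 3.2. Generalisation error of tanh networks

Define the exponents
$$
\theta_2=1-\frac d{2\alpha}=1-\frac1{2s},\qquad \theta_\infty=\frac{2\alpha}{2\alpha+d}=1-\frac1{2s+1},
$$
and the rates
$$
\omega_2(\delta,N)=\delta^{\theta_2}+N^{-s},\qquad
\omega_\infty(\delta,N)=\delta^{\theta_\infty}+\big(\delta/\sqrt N\big)^{\theta_2}+N^{-s}.
$$

**Theorem 3.2 (Main theorem).** *There is a probability measure $\mu$ on $K$, depending only on $\alpha$ and $d$, with the following property. Let $u_1,\dots,u_N$ be independent with law $\mu$. With probability at least $1-N^{-2}$, the estimate*
$$
\mathcal E_G^\infty\le C\,(1+\|G\|_\rho)\,
\min\Big\{\omega_2\big(\bar{\mathcal E}_T^{1/2},N\big),\ \omega_\infty\big(\mathcal E_T^\infty,N\big)\Big\}^{1-\kappa} \tag{3.1}
$$
*holds simultaneously for all $\rho\in(0,1]$, $G\in\mathcal V_\rho$, $\kappa\in(0,1)$, $0<\tau\le\tau_0<2$ and $\varepsilon_{AC}>0$. The constant $C$ depends only on $\alpha,d,\rho,\kappa,\tau_0$.*

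**Remark 3.3.**

- The event does not depend on $G$. The estimate therefore applies to the output of any optimiser, and $\rho$ may be computed after training from Lemma 2.1.
- The first entry of the minimum bounds the worst error by the loss itself.
- The loss can be made small under a fixed norm bound. By Lemma 3.7 with $f=0$, its infimum over tanh CNNs with $\|G\|_{\rho_\tau}\le6$ is zero. Every sufficiently accurate approximate minimiser in this class has worst error $N^{-\alpha/d+o(1)}$ or smaller.

### 3.3. The least possible number of training data

No choice of data improves the exponents in $\omega_2$. The same holds for $\omega_\infty$, up to a power of $\log N$.

**Theorem 3.4.** *Fix $\tau\in(0,2)$, $\varepsilon_{AC}>0$ and $\kappa>0$. There are $c,C>0$ such that the following holds for all $N\ge1$, all $u_1,\dots,u_N\in K$ and all $\delta\in(0,1]$.*

*(i) Some tanh CNN with $\|G\|_{\rho_\tau}\le6$ has $\bar{\mathcal E}_T^{1/2}\le\delta$ and $\mathcal E_G^\infty\ge c\,\omega_2(\delta,N)^{1+\kappa}$.*

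*(ii) Some tanh CNN with $\|G\|_{\rho_\tau}\le6$ has $\mathcal E_T^\infty\le\delta$ and $\mathcal E_G^\infty\ge c\,(\log eN)^{-C}\omega_\infty(\delta,N)^{1+\kappa}$.*

**Corollary 3.5.** *Fix $\tau$, $\varepsilon_{AC}$, $\rho\le\rho_\tau$ and $M\ge6$, and consider tanh CNNs with $\|G\|_\rho\le M$. For each $\kappa>0$ there are $c,C>0$ such that, on the event of Theorem 3.2 and for $\epsilon\in(0,1)$,*
$$
N\ge C\epsilon^{-d/\alpha-\kappa}\quad\text{and}\quad
\bar{\mathcal E}_T\le c\,\epsilon^{4\alpha/(2\alpha-d)+\kappa}
\qquad\Longrightarrow\qquad \mathcal E_G^\infty\le\epsilon .
$$
*Neither $d/\alpha$ nor $4\alpha/(2\alpha-d)$ can be lowered, whatever data are used.*

*If some data give $\mathcal E_G^\infty\le C_1\mathcal E_T^\infty+\epsilon$ for all these networks, with $C_1$ fixed, then $\log(eN)\ge c'\epsilon^{-c''}$ for constants $c',c''>0$ independent of $\epsilon$.*

*Proof.* The implication follows from (3.1) with a smaller $\kappa$. Optimality follows from Theorem 3.4(i). For the last claim, apply Theorem 3.4(ii) with $\delta=\epsilon$ and $(1+\kappa)\theta_\infty<1$. This gives $c(\log eN)^{-C}\epsilon^{(1+\kappa)\theta_\infty}\le(C_1+1)\epsilon$. ∎

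### 3.4. Proofs of the theorems

We need two lemmas, proved in Appendix A, and a sampling inequality, proved in Appendix B.

**Lemma 3.6.** *For $0<\tau<2$, the map $\Phi_\tau$ is well defined and $\lambda_\tau$-Lipschitz in $L^2$ on $K$. Moreover,*
$$
\|v-\Phi_\tau(u)\|\le a^{-1}\|\mathcal R(v;u)\|\qquad(u\in K,\ v\in L^2). \tag{3.2}
$$
*There are maps $\Phi^{(n)}$ with $\|\Phi^{(n)}\|_{\rho_\tau}\le4$ such that $\Phi^{(n)}(u)\to\Phi_\tau(u)$ in $X$ and in $H^2$ for every $u\in K$.*

For $f\in L^1((\mathbb T^d)^k)$, define
$$
F_f(u)(x)=\int f(y)\prod_{l=1}^ku(x+y_l)\,dy,\qquad H_f=\Phi_\tau+2^{-k}F_f .
$$

**Lemma 3.7.** *Let $\|f\|_{L^1}\le1$ and let $K_0\subset K$ be finite. There are tanh CNNs $G_n$ with $\|G_n\|_{\rho_\tau}\le6$ such that $G_n(u)\to H_f(u)$ in $X$ and in $H^2$ for every $u\in K_0$.*

A *list* is a finite family in which repetitions are counted.

**Proposition 3.8.** *Let $\rho,\kappa\in(0,1]$. There is $C=C(\alpha,d,\rho,\kappa)$ such that, for every $m\in\{2,4,8,\dots\}$, some list $\mathcal T$ of at most $Cm^{1+\kappa}$ elements of $K$ has the following property. Whenever $\|E\|_\rho\le1$,*
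$$
\sup_{u\in K}\|E(u)\|\le Cm^\kappa\min\{\omega_2(\delta_2,m),\ \omega_\infty(\delta_\infty,m)\},
$$
*where $\delta_2^2=m^{-1}\sum_{u\in\mathcal T}\|E(u)\|^2$ and $\delta_\infty=\max_{u\in\mathcal T}\|E(u)\|$.*

We also use the polarisation identity. Let $A$ be symmetric and $k$-linear, let $\sigma$ be uniform on $\{\pm1\}^k$, and put $y_\sigma=k^{-1}\sum_l\sigma_ly_l$. For every $z$,
$$
A(y_1,\dots,y_k)=\frac{k^k}{k!}\,\mathbb E\big[\sigma_1\cdots\sigma_k\,A(y_\sigma-z,\dots,y_\sigma-z)\big]. \tag{3.3}
$$
Indeed, after expansion only the terms containing each $y_l$ exactly once survive the average.

**Proof of Theorem 3.1.** The set $K$ lies between two balls of $H^\alpha$. The classical entropy estimate for Sobolev balls [12] therefore shows that its smallest $\epsilon$-net in $L^2$ has logarithmic size $\asymp\epsilon^{-d/\alpha}$ as $\epsilon\to0$. Take such a net in $K$ as the training data. The map $G-\Phi_\tau$ is $(\Lambda+\lambda_\tau)$-Lipschitz, so (3.2) gives the estimate.

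For the converse, take $G(u)=\Phi_\tau(u)+\min_j\|u-u_j\|$, viewing the second term as a constant function. This map is $(\lambda_\tau+1)$-Lipschitz and has zero training error. The assumed estimate thus forces the data to form an $\epsilon$-net. ∎

**Proof of Theorem 3.2.**

*Step 1: the distribution.* For integers $p,l\ge1$, let $\mathcal T_{p,l}$ be the list in Proposition 3.8 for $\rho=\kappa=1/p$ and $m=2^l$. Put
$$
\mu=\sum_{p,l\ge1}\frac{\operatorname{Unif}(\mathcal T_{p,l})}{p(p+1)\,l(l+1)}.
$$
Call a point $u$ heavy if $N\mu(\{u\})\ge24\log(eN)$. By Chernoff's inequality, a heavy point is drawn fewer than $N\mu(\{u\})/2$ times with probability at most $e^{-N\mu(\{u\})/8}\le N^{-3}$. There are at most $N$ heavy points. Hence, with probability at least $1-N^{-2}$, every heavy point is drawn at least half as often as expected. The rest of the proof is deterministic on this event.

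*Step 2: transfer to the sample.* Fix $p\ge4$ and $E$ with $\|E\|_{1/p}\le1$. Let $\hat\delta_2$ and $\hat\delta_\infty$ be the root mean square and the maximum of the numbers $\|E(u_j)\|$. For $m=2^l$,
$$
J:=p(p+1)\,l(l+1)\,|\mathcal T_{p,l}|\le C_pm^{1+2/p}.
$$
There is therefore $c_p\in(0,1]$ such that $m\le c_pN^{1-3/p}$ implies $J\le N/(24\log eN)$. In that case all points of $\mathcal T_{p,l}$ are heavy, and a point listed $r$ times is drawn at least $rN/(2J)$ times. It follows that $\delta_\infty\le\hat\delta_\infty$ and $\delta_2^2\le(2J/m)\hat\delta_2^2$. For $*\in\{2,\infty\}$, Proposition 3.8 gives
$$
\sup_K\|E\|\le Cm^{2/p}\,\omega_*(\hat\delta_*,m). \tag{3.4}
$$
After enlarging $C$, this holds for every real $m\in(0,c_pN^{1-3/p}]$. For $m\ge2$, round down to a power of two. For $m<2$, use $\sup_K\|E\|\le1$ and $2/p<s$.

*Step 3: choice of scale.* Put $\omega=\omega_*(\hat\delta_*,N)$. We claim that $\sup_K\|E\|\le C\omega^{1-\kappa}$ if $p\ge2(2+3s)/(\kappa\theta_2)$. We may assume $\omega<1$.

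Let $N'=\min\{N,\omega^{-2/\theta_2}\}$. Since $\hat\delta_*\le1$, we have $\omega_*(\hat\delta_*,N')\le3\omega$. Taking $m=c_p(N')^{1-3/p}$ in (3.4) yields
$$
\sup_K\|E\|\le Cm^{2/p}(N'/m)^s\omega\le C(N')^{(2+3s)/p}\omega\le C\omega^{1-\kappa}.
$$

*Step 4: the network.* Increase $p$ so that $1/p\le\min\{\rho,\rho_{\tau_0}\}$. Apply Step 3 to $E=(G-\Phi^{(n)})/(\|G\|_\rho+4)$. Let $n\to\infty$ at each fixed $u\in K$, and use (3.2) at the training points. Since $\omega_*(\delta/a,N)\le\omega_*(\delta,N)/a$, this proves (3.1). ∎

**Proof of Theorem 3.4.** Fix a large integer $k$. Constants in this proof may depend on $k,\alpha,d,\tau,\varepsilon_{AC}$.

*Step 1: reduction to kernels.* For an integer $R\ge1$, put $n=R^d$. Let $V$ be the space of real trigonometric polynomials with frequencies $R<|\mathbf k|_\infty<3R$, and let $P_V$ be the orthogonal projection onto it. Then $n\le\dim V\le6^dn$, and
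$$
\|P_Vu\|\le n^{-s}\quad(u\in K),\qquad cn^{-s}v\in K\quad(v\in V,\ \|v\|\le1).
$$
The second statement uses $\|v\|_\infty\le(\dim V)^{1/2}\|v\|$ and $s>1/2$.

Let $f\in V^{\otimes k}$ with $\|f\|_{L^1}\le1$, and write
$$
\|f\|_*=\max\{|\langle f,v^{\otimes k}\rangle|:\ v\in V,\ \|v\|\le1\}.
$$
For $u\in K$, the function $F_f(u)$ is bounded by $1$ and has frequencies $|\mathbf k|_\infty<3kR$. Subtracting $\mathcal R(\Phi_\tau(u);u)=0$ from the residual of $H_f$ gives
$$
\|\mathcal R(H_f(u);u)\|\le CR^2\|F_f(u)\|\le Cn^2\|F_f(u)\|. \tag{3.5}
$$
The frequency bound also gives $\|F_f(u)\|\ge cn^{-1/2}|F_f(u)(0)|$. Since $F_f(v)(0)=\langle f,v^{\otimes k}\rangle$, some $u_*\in K$ satisfies
$$
\|H_f(u_*)-\Phi_\tau(u_*)\|\ge cn^{-sk-1/2}\|f\|_*. \tag{3.6}
$$
By Lemma 3.7 with $K_0=\{u_1,\dots,u_N,u_*\}$, it suffices to prove the lower bounds for maps $H_f$ whose training error is at most $\delta/2$.

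*Step 2: the term $N^{-s}$.* Choose the least $R$ with $n^{k-1}\ge2\,k!\,(6k)^dN$. The symmetric tensors in $V^{\otimes k}$ form a space of dimension at least $(\dim V)^k/k!$. The equations $F_f(u_j)=0$ impose at most $(6k)^dnN$ linear conditions on this space. Their solution space $Y$ thus has dimension at least $(\dim V)^k/(2\,k!)$.

As $e$ runs over a product orthonormal basis of $V^{\otimes k}$, the numbers $\|P_Ye\|^2$ sum to $\dim Y$. Hence some $e$ has $\|P_Ye\|^2\ge1/(2\,k!)$. Put $f=P_Ye/\|P_Ye\|$. Then $\|f\|_{L^1}\le1$ and $\langle f,e\rangle\ge c$, so (3.3) gives $\|f\|_*\ge c$. The training error vanishes, and (3.6) gives
$$
\mathcal E_G^\infty\ge cN^{-(sk+1/2)/(k-1)}. \tag{3.7}
$$

*Step 3: the term $\delta^{\theta_2}$.* Consider the modulated Fejér kernel
$$
\chi(x)=\frac1n\Big|\sum_{\mathbf k\in\{0,\dots,R-1\}^d}e^{i\mathbf k\cdot x}\Big|^2\cos(2Rx_1).
$$
It is even and belongs to $V$. It satisfies $\|\chi\|_{L^1}\le1$ and $\chi(0)=n$, and therefore $\|\chi\|\ge c\sqrt n$.

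Let $f=\bigotimes_l\chi(\cdot-y_l)$, so that $F_f(u)(x)=\prod_l(\chi*u)(x+y_l)$. For $u\in K$, the average of $\|F_f(u)\|^2$ over $y\in(\mathbb T^d)^k$ is $\|\chi*u\|^{2k}\le n^{-2sk}$. By (3.5), we can fix $y$ so that $\bar{\mathcal E}_T^{1/2}\le Cn^{2-sk}$.

To bound $\|f\|_*$, take $v=(k\|\chi\|)^{-1}\sum_lt_l\chi(\cdot-y_l)$ with $t$ uniform on $[-1,1]^k$. Then $\|v\|\le1$. The number $\langle\chi(\cdot-y_l),v\rangle$ is affine in $t_l$ with slope $\|\chi\|/k$. Its modulus is therefore below $\|\chi\|/(2k^2)$ with probability at most $1/(2k)$. Some $t$ avoids all $k$ of these events, which shows that $\|f\|_*\ge cn^{k/2}$.

Choosing the least $R$ with $Cn^{2-sk}\le\delta/2$, we obtain
$$
\mathcal E_G^\infty\ge c\,\delta^{((s-1/2)k+1/2)/(sk-2)}. \tag{3.8}
$$

*Step 4: the term $\delta^{\theta_\infty}$.* Let $g\in V$ have independent random coefficients $\pm(\dim V)^{-1/2}$ in an orthonormal basis, and put $f=g^{\otimes k}$. Then $\|f\|_{L^1}\le1$, $\|f\|_*=1$ and $F_f(u)(x)=\langle g,u(x+\cdot)\rangle^k$. For $r\ge1$, the inequalities of Jensen and Khintchine give
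$$
\mathbb E\sum_j\|F_f(u_j)\|^{2r}\le N(2kr)^{kr}n^{-(2s+1)kr}.
$$
Take $r=\log(eN)$. By (3.5), some $g$ gives $\mathcal E_T^\infty\le C(\log eN)^{k/2}n^{2-(s+1/2)k}$. Choose the least $R$ for which this bound is at most $\delta/2$. Then
$$
\mathcal E_G^\infty\ge c\big(\delta(\log eN)^{-k/2}\big)^{(sk+1/2)/((s+1/2)k-2)}. \tag{3.9}
$$

*Step 5: conclusion.* As $k\to\infty$, the three rates in (3.7)–(3.9) tend to $s$, $\theta_2$ and $\theta_\infty$. Fix $k$ so that each is at most $1+\kappa$ times its limit. Part (i) follows by taking the better of Steps 2 and 3.

Since $\mathcal E_T^\infty\le(N\bar{\mathcal E}_T)^{1/2}$, Step 3 with $\delta/\sqrt N$ in place of $\delta$ supplies the middle term of $\omega_\infty$. Together with Steps 2 and 4, this proves (ii). ∎

## 4. Conclusions and discussion

For tanh networks with bounded Taylor kernels, worst-case accuracy $\epsilon$ requires $\epsilon^{-d/\alpha+o(1)}$ training functions, and the mean-square loss certifies this accuracy. Up to the $o(1)$, this number is the logarithm of the number required under a Lipschitz hypothesis alone.

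These results determine exponents. The constant in (3.1) involves the size of a net that is independent of $N$ and $\epsilon$ but can be very large when $\rho$ or $\kappa$ is small. The networks in Theorem 3.4 have uniformly bounded norm $\|G\|_{\rho_\tau}$, while their depths and weights may grow. ReLU networks are covered only by Theorem 3.1. Finally, $\mu$ is a discrete distribution designed for the problem. Such a choice is available because training needs no labels, but we have not determined the rate for the random Fourier series used in the experiments of [1].

## Appendix A. Proofs of the three lemmas

Write $|G|_\rho=\sup_{z\in K}\sum_{k\ge1}\rho^k[A_k^z]$, so that $\|G\|_\rho\le\sup_K\|G\|_\infty+|G|_\rho$. We use three rules.

*Linear maps.* If $W$ is bounded on $X$, then
$$
\Big\|\sum_i|Wv_i|\Big\|_\infty=\max_{\pm}\Big\|W\sum_i\pm v_i\Big\|_\infty\le\|W\|_{X\to X}\Big\|\sum_i|v_i|\Big\|_\infty .
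$$
Hence applying $W$ multiplies $\|G\|_\rho$ and $|G|_\rho$ by at most $\|W\|_{X\to X}$.

*Products.* Consider the pointwise product of two multilinear maps in separate variables. The sum defining $[\,\cdot\,]$ factorises, so $[AA']\le[A][A']$. Symmetrisation does not increase $[\,\cdot\,]$. Thus $\|GG'\|_\rho\le\|G\|_\rho\|G'\|_\rho$. Absolutely convergent series in $\mathcal V_\rho$ can be summed degree by degree, so $\mathcal V_\rho$ is a Banach algebra.

*Composition.* Let $\phi$ be analytic, with $|\phi^{(r)}(t)|/r!\le b_r$ at all values $t=G(z)(x)$ for $z\in K$. Expanding $\phi$ about $G(z)$ and using the product rule gives
$$
|\phi\circ G|_\rho\le\sum_{r\ge1}b_r|G|_\rho^r. \tag{A.1}
$$

**Proof of Lemma 2.1.** On the strip $|\operatorname{Im}t|\le\pi/4$ we have $|\tanh t|\le1$. Cauchy's estimate therefore allows $b_r=(4/\pi)^r$. By (A.1), $|\tanh\circ G|_\rho\le2|G|_\rho$ whenever $|G|_\rho\le1/4$.

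Since $|Y^{(0)}|_\rho=\rho$, induction gives $|Y_i^{(\ell)}|_\rho\le(2B)^\ell\rho\le1/4$. Finally, $\sup_K\|G\|_\infty\le B+|\beta^{(L)}|$. ∎

**Proof of Lemma 3.6.** Put $b=\tau/2=1-a$ and
$$
\mathcal Mw=aw-b\varepsilon_{AC}^2\Delta w+bw^3 .
$$
Then $\mathcal R(v;u)=2(u-\mathcal Mw)$ for $w=(u+v)/2$. On $H^2\cap L^\infty$ we have
$$
\langle\mathcal Mw-\mathcal Mw',w-w'\rangle\ge a\|w-w'\|^2. \tag{A.2}
$$

The operator $S=(a+3b-b\varepsilon_{AC}^2\Delta)^{-1}$ is a Laplace transform of the heat semigroup. It is therefore convolution with a positive measure of mass $1/(a+3b)=1/(1+2b)$. The equation $\mathcal Mw=u$ is equivalent to
$$
w=S(u+\phi(w)),\qquad \phi(t)=3bt-bt^3 .
$$
On $[-1,1]$ we have $|\phi|\le2b$ and $|\phi'|\le3b$. For $u\in K$, the right-hand side thus maps the unit ball of $X$ into itself, and contracts with factor $3b/(1+2b)<1$. The iterates
$$
w_0=0,\qquad w_{n+1}=S(u+\phi(w_n)) \tag{A.3}
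$$
converge in $X$ to a solution. They also converge in $H^2$, because $S:L^2\to H^2$ is bounded. Uniqueness and (3.2) follow from (A.2).

Let $y$ be the difference of two inputs and $e$ the difference of the corresponding solutions $w$. By (A.2), $\langle y,e\rangle\ge a\|e\|^2$. Hence
$$
\|2e-y\|^2\le\|y\|^2+4b\|e\|^2\le(1+4b/a^2)\|y\|^2=\lambda_\tau^2\|y\|^2,
$$
which is the Lipschitz bound.

Now regard $w_n$ as a polynomial map of $u$, and put $g_n=|w_n|_{\rho_\tau}$. By (A.1),
$$
(a+3b)g_{n+1}\le\rho_\tau+3bg_n+3bg_n^2+bg_n^3 .
$$
The number $g=a/8$ satisfies $\rho_\tau+4g^2=ag$, so $g_n\le g$ for all $n$ by induction. Thus $\Phi^{(n)}=2w_n-\mathrm{id}$ has norm at most $2(1+g)+1+\rho_\tau\le4$. This bound uses no property of $S$ other than $\|S\|_{X\to X}\le1/(a+3b)$. ∎

**Proof of Lemma 3.7.** We make three successive approximations. First, replace $\Phi_\tau$ by $\Phi^{(n)}$ with $n$ large.

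Second, replace the kernel of $S$ and the measure $f\,dy$ by measures on a uniform grid, moving the mass of each cell to one corner. Total variations do not increase. The resulting map therefore has $\mathcal V_{\rho_\tau}$ norm at most $4+2^{-k}(1+\rho_\tau)^k\le5$. As the grid is refined, its values on $K_0$ converge in $H^\alpha$ to those of $\Phi^{(n)}+2^{-k}F_f$. This holds because $H^\alpha$ is a Banach algebra on which translations are isometric and strongly continuous. By (A.3), and by (3.3) applied to the product of $k$ numbers, the map is a CNN with activations $t$, $t^3$, $t^k$ and a linear output layer.

Third, we use the finite-difference construction described in [13]. For each exponent $r$, choose $\beta$ with $\tanh^{(r)}(\beta)\ne0$, and replace $t^r$ by
$$
\phi_h(t)=\frac1{h^r\tanh^{(r)}(\beta)}\sum_{j=0}^r(-1)^{r-j}\binom rj\tanh(\beta+jht).
$$
Absorbing the coefficients into the next layer gives a tanh CNN. As $h\to0$, $\phi_h(t)\to t^r$ uniformly on every complex disc. Cauchy's estimates then show that, in any unital Banach algebra, $x_h\to x$ implies $\phi_h(x_h)\to x^r$.

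Apply this layer by layer, both in $\mathcal V_{\rho_\tau}$ and in $H^\alpha$. For small $h$ the norm is at most $6$, and the values on $K_0$ converge in $H^\alpha\subset H^2\cap X$. ∎

## Appendix B. Proof of Proposition 3.8

We begin with a finite-dimensional statement. A *product tensor* is a tensor $\xi_1\otimes\dots\otimes\xi_k$ with $\|\xi_l\|_2=1$ for each $l$.

**Lemma B.1.** *Let $I=I_1\times\dots\times I_k$, and suppose that $D=|I|$ and $m$ are powers of two. There is a list $\mathcal P$ of at most $Cm\log^5(2D)$ product tensors in $\mathbb R^I$ such that every $c\in\mathbb R^I$ with $\|c\|_1\le D^{1/2-s}$ satisfies*
$$
\|c\|_2\le C\min\{\omega_2(\zeta_2,m),\ \omega_\infty(\zeta_\infty,m)\}.
$$
*Here $\zeta_2^2=m^{-1}\sum_{T\in\mathcal P}\langle c,T\rangle^2$, $\zeta_\infty=\max_{T\in\mathcal P}|\langle c,T\rangle|$, and $C$ is absolute.*

*Proof.* A minimum is bounded by any weighted geometric mean. Hence, for $\zeta\ge0$,
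$$
\min\{D^{1/2}\zeta,\ D^{1/2-s}\}\le\zeta^{\theta_2},\qquad
\min\{D\zeta^2,\ D^{1/2-s}\zeta\}\le\zeta^{2\theta_\infty}. \tag{B.1}
$$
If $D\le m$, list each coordinate tensor $m/D$ times. Then $\|c\|_2=D^{1/2}\zeta_2$ and $\|c\|_2^2\le\min\{D\zeta_\infty^2,\|c\|_1\zeta_\infty\}$, so (B.1) proves the claim. Assume from now on that $D>m$.

*Step 1: the list.* We use the restricted isometry theorem for bounded orthonormal systems [14, Theorem 12.31] in the following form. Let $|Q|\ge2$, and let $\xi$ be a random vector in $\{\pm1\}^Q$ with $\mathbb E\xi_i\xi_{i'}=0$ for $i\ne i'$. If $r\ge Ct\log^4|Q|$, then with positive probability $r$ independent copies satisfy
$$
\tfrac12\|x\|_2^2\le\frac1r\sum_{l=1}^r\langle x,\xi^{(l)}\rangle^2\le\tfrac32\|x\|_2^2 \tag{B.2}
$$
for all $x$ with at most $t$ nonzero entries.

Form a binary tree of boxes by starting from $I$ and halving one side at a time until only singletons remain. For a box $Q$, put $m_Q=m|Q|/D$. If $m_Q\ge1$, apply (B.2) with $t=m_Q$ and $r=r_Q=m_Q\lceil C\log^4(2D)\rceil$. Here $\xi$ is the tensor product of independent uniform sign vectors on the sides of $Q$.

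Let $\mathcal P_Q$ consist of the product tensors $|Q|^{-1/2}\xi^{(l)}$, extended by zero, and let $\mathcal P$ be the concatenation of these lists. The numbers $m_Q$ sum to $m$ in each generation, so $\mathcal P$ has the stated size.

Let $c_Q$ be the restriction of $c$ to $Q$. Sort its entries by decreasing modulus and split them into groups of $m_Q$. The Euclidean norms of all groups after the first sum to at most $\|c_Q\|_1/\sqrt{m_Q}$. Applying (B.2) to each group gives
$$
\|c_Q\|_2^2\le C\frac{|Q|}{r_Q}\sum_{T\in\mathcal P_Q}\langle c,T\rangle^2+C\frac{\|c_Q\|_1^2}{m_Q}. \tag{B.3}
$$

*Step 2: the mean-square estimate.* For $Q=I$, (B.3) gives $\|c\|_2\le CD^{1/2}\zeta_2+Cm^{-s}$. Combining this with $\|c\|_2\le D^{1/2-s}$ and (B.1) yields $\|c\|_2\le C\omega_2(\zeta_2,m)$.

*Step 3: the maximum estimate.* Every box satisfies
$$
\|c_Q\|_2^2\le C|Q|\zeta_\infty^2+C\frac{D}{m|Q|}\|c_Q\|_1^2 . \tag{B.4}
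$$
This follows from (B.3) if $m_Q\ge1$, and from $\|c_Q\|_2\le\|c_Q\|_1$ otherwise.

Assume $c\ne0$ and put $\lambda=\|c\|_1/D+\zeta_\infty\sqrt{m/D}$. Consider the maximal boxes with $\|c_Q\|_1>\lambda|Q|$. They are disjoint, and their total size is at most $\|c\|_1/\lambda$. None equals $I$, so comparison with the parent box gives $\|c_Q\|_1\le2\lambda|Q|$. Outside these boxes, all entries of $c$ have modulus at most $\lambda$. Summing (B.4) over the boxes and adding the outside entries gives
$$
\|c\|_2^2\le C\|c\|_1\Big(\frac{\zeta_\infty^2}{\lambda}+\frac{\lambda D}{m}\Big)
\le C\Big(D^{1-s}\frac{\zeta_\infty}{\sqrt m}+m^{-2s}\Big).
$$
If $s\ge1$, the first term in the last bracket is at most $m^{1/2-s}\zeta_\infty$. By Young's inequality, this is at most $\zeta_\infty^{2\theta_\infty}+m^{-2s}$.

If $s<1$, we also use $\|c\|_2^2\le D^{1-2s}$ and the geometric mean bound
$$
\min\{D^{1-s}\zeta_\infty/\sqrt m,\ D^{1-2s}\}\le(\zeta_\infty/\sqrt m)^{2\theta_2}.
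$$
In both cases $\|c\|_2\le C\omega_\infty(\zeta_\infty,m)$. ∎

**Proof of Proposition 3.8.**

*Step 1: wavelet blocks.* Group the periodised Meyer wavelets into blocks $(\psi_{j,i})_{i\in I_j}$ of fixed scale and type, with the constant function as one further block. Each size $n_j=|I_j|$ has the form $2^{\ell d}$, and each size occurs at most $2^d$ times. We use two standard properties of this orthonormal basis [15, Chapter 3]:
$$
\Big\|\sum_i|\psi_{j,i}|\Big\|_\infty\le Cn_j^{1/2},\qquad
\|u\|_{H^\alpha}^2\asymp\sum_jn_j^{2s}\sum_i\langle u,\psi_{j,i}\rangle^2 .
$$
For $x\in\mathbb R^{I_j}$, put $U_jx=c_0n_j^{-s}\sum_ix_i\psi_{j,i}$, and let $e_i$ denote the coordinate vectors. If $c_0=c_0(\alpha,d)$ is small enough, then
$$
\Big\|\sum_i|U_je_i|\Big\|_\infty\le n_j^{1/2-s},\qquad U_jx\in K\quad\text{for }\|x\|_2\le1. \tag{B.5}
$$
Every $u\in K$ has an expansion $u=\sum_jU_jx_j(u)$ with $\|x_j(u)\|_2\le C(\alpha,d)$. By (B.5), it converges in $X$.

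*Step 2: parameters.* Let $0<\gamma<\min\{1,s-1/2\}$, and set
$$
\Gamma=\frac s{\theta_2},\qquad \eta=\frac\rho2\,2^{-\Gamma/\gamma},\qquad
q=\lceil\gamma\log_2m\rceil,\qquad D_*=m^{1/\theta_2}.
$$
These choices give
$$
(2\eta/\rho)^q\le m^{-\Gamma}\le m^{-s},\qquad D_*^{1/2-s}=m^{-s}. \tag{B.6}
$$
We write $P\lessapprox P'$ if $P\le Cm^{\iota(\gamma)}P'$, where $C=C(\alpha,d,\rho,\gamma)$, and where $\iota$ is a function depending only on $\alpha,d$ that tends to zero as $\gamma\to0$. For example, $C_1^q\lessapprox1$ for every constant $C_1=C_1(\alpha,d)$.

We have $\sum_jn_j^{-\gamma}\le C/\gamma$. Since the blocks are finite-dimensional and their coefficients are bounded, there is a finite set $Z\subset K$, independent of $m$, such that each $u\in K$ has some $z\in Z$ with
$$
\sum_jn_j^{-\gamma}\|x_j(u)-x_j(z)\|_2\le\eta/2 . \tag{B.7}
$$

*Step 3: the list.* For a tuple $\mathbf j=(j_1,\dots,j_k)$ with $k\ge1$, put $D_{\mathbf j}=n_{j_1}\cdots n_{j_k}$. Call $\mathbf j$ *active* if $k\le q$ and $D_{\mathbf j}\le D_*$. The number of active tuples is at most
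$$
\sum_{k=1}^q\sum_{j_1,\dots,j_k}(D_*/D_{\mathbf j})^\gamma\le D_*^\gamma\,q\,(C/\gamma)^q\lessapprox1,
$$
because $\gamma\log(C/\gamma)\to0$.

For active $\mathbf j$, let $\mathcal P_{\mathbf j}$ be the list of Lemma B.1 on $I_{j_1}\times\dots\times I_{j_k}$. To $z\in Z$ and $T=\xi_1\otimes\dots\otimes\xi_k\in\mathcal P_{\mathbf j}$, associate the cluster $\mathcal C(z,\mathbf j,T)$ of points
$$
z+\frac{r\eta}{q}(y_\sigma-z),\qquad y_\sigma=\frac1k\sum_{l=1}^k\sigma_lU_{j_l}\xi_l,\qquad
\sigma\in\{\pm1\}^k,\quad r=0,\dots,q.
$$
These points lie in $K$, by (B.5) and convexity. Let $\mathcal T$ be the concatenation of all clusters and of $m$ copies of $Z$. Each cluster has at most $2^q(q+1)$ entries, so $|\mathcal T|\lessapprox m$.

*Step 4: reduction to coefficient tensors.* Let $\|E\|_\rho\le1$, $u\in K$ and $\varphi\in L^2$ with $\|\varphi\|\le1$. Choose $z$ as in (B.7), and write $x_j=x_j(u)-x_j(z)$. By (B.5) and (B.7), $\sum_j\|U_jx_j\|_\infty\le\eta/2\le\rho$.

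Let $A_k$ be the Taylor coefficients of $E$ at $z$, and define
$$
c^{\mathbf j}_{i_1,\dots,i_k}=\eta^k\big\langle A_k(U_{j_1}e_{i_1},\dots,U_{j_k}e_{i_k}),\varphi\big\rangle .
$$
From (B.5), $[A_k]\le\rho^{-k}$ and $\|\varphi\|_{L^1}\le1$, we obtain
$$
\|c^{\mathbf j}\|_1\le(\eta/\rho)^kD_{\mathbf j}^{1/2-s}. \tag{B.8}
$$
Multilinearity gives the absolutely convergent expansion
$$
\langle E(u)-E(z),\varphi\rangle=\sum_{k\ge1}\eta^{-k}\sum_{j_1,\dots,j_k}\langle c^{\mathbf j},x_{j_1}\otimes\dots\otimes x_{j_k}\rangle .
$$
By the Cauchy–Schwarz inequality and (B.7),
$$
|\langle E(u)-E(z),\varphi\rangle|\le\Big(\sum_{k\ge1}2^{-k}\Big)\sup_{\mathbf j}D_{\mathbf j}^\gamma\|c^{\mathbf j}\|_2
=\sup_{\mathbf j}D_{\mathbf j}^\gamma\|c^{\mathbf j}\|_2 . \tag{B.9}
$$
If $\mathbf j$ is not active, then $k>q$ or $D_{\mathbf j}>D_*$. In either case, (B.6) and (B.8) give $D_{\mathbf j}^\gamma\|c^{\mathbf j}\|_2\lessapprox m^{-s}$.

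*Step 5: active tuples.* Fix an active $\mathbf j$, a tensor $T\in\mathcal P_{\mathbf j}$ and a sign vector $\sigma$. For $t\in[0,1]$, write
$$
g(t)=\langle E(z+t\eta(y_\sigma-z)),\varphi\rangle=\sum_{p\ge0}g_pt^p .
$$
Since $\|y_\sigma-z\|_\infty\le2$, (B.6) gives $\sum_{p>q}|g_p|\le m^{-\Gamma}$.

The Lagrange polynomial for the node $r/q$ is $\prod_{r'\ne r}(qt-r')/(r-r')$. The moduli of its coefficients sum to at most $(2q)^q/(r!(q-r)!)$. Summing over $r$ gives $(4q)^q/q!\le(4e)^q$. Interpolating $\sum_{p\le q}g_pt^p$ at these nodes, we obtain
$$
|g_k|\le(4e)^q\Big(\max_{v\in\mathcal C(z,\mathbf j,T)}\|E(v)\|+m^{-\Gamma}\Big).
$$
Now $g_k=\eta^k\langle A_k(y_\sigma-z,\dots,y_\sigma-z),\varphi\rangle$. The identity (3.3) and the bound $k^k/k!\le e^q$ therefore yield
$$
|\langle c^{\mathbf j},T\rangle|\le(4e^2)^q\Big(\max_{v\in\mathcal C(z,\mathbf j,T)}\|E(v)\|+m^{-\Gamma}\Big).
$$

The clusters occupy disjoint positions in $\mathcal T$, and $|\mathcal P_{\mathbf j}|\lessapprox m$. The quantities in Lemma B.1 thus satisfy $\zeta_*\lessapprox\delta_*+m^{-\Gamma}$ for $*\in\{2,\infty\}$. That lemma applies by (B.8). Since $\Gamma\theta_\infty\ge\Gamma\theta_2=s$ and $D_{\mathbf j}^\gamma\le D_*^\gamma\lessapprox1$, it gives
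$$
D_{\mathbf j}^\gamma\|c^{\mathbf j}\|_2\lessapprox\omega_*(\delta_*,m).
$$

*Step 6: conclusion.* The point $z$ is listed at least $m$ times, so $\|E(z)\|\le\min\{1,\delta_*\}\le\omega_*(\delta_*,m)$. Insert the bounds for active and inactive tuples into (B.9), and take suprema over $\varphi$ and $u$. This gives $\sup_K\|E\|\lessapprox\omega_*(\delta_*,m)$ for both values of $*$.

Finally, choose $\gamma$ so small that the exponents $\iota(\gamma)$ in this estimate and in $|\mathcal T|\lessapprox m$ are at most $\kappa$. ∎
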